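\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tg}{\mathrm{T}}
\newcommand{\Retr}{\mathrm{Retr}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
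\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\cb}{\bar{c}}
\newcommand{\wm}{\underline{\omega}}

\begin{document}

\title{A Short Complexity Analysis for\\ Projection Robust Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relaxed projection robust Wasserstein barycenter (RPRWB) summarizes several high-dimensional distributions through a max-min problem over the Stiefel manifold. Huang, Ma and Lai proved that Riemannian block coordinate descent (RBCD) finds an $\epsilon$-stationary point of this problem in $O(\epsilon^{-3})$ iterations. This paper gives a proof consisting of two short lemmas. The first obtains the decrease of the potential from the inequalities of Pinsker and Hoeffding. The second certifies the output through the entrywise minimum of the column marginals, and needs neither an optimal dual solution nor a bound on the dual iterates. The algorithm and its parameters are unchanged, and the resulting bound is never larger than the original one. With one additional estimate we also prove their theorem on Riemannian gradient ascent with iterative Bregman projections (RGA-IBP), and lower its iteration bound from $O(\epsilon^{-4})$ to $O(\epsilon^{-3})$.
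\end{abstract}

\noindent\textbf{\textit{Keywords---}} Wasserstein Barycenter, Riemannian Optimization, Iteration Complexity

\section{Introduction}

The Wasserstein barycenter (WB) is a standard way to average probability measures in statistics and machine learning. For high-dimensional data, Huang, Ma and Lai \cite{HML} proposed to compute the WB after projecting all measures onto the $k$-dimensional subspace in which the barycenter objective is largest. They gave two algorithms for this RPRWB model. Their main complexity result \cite[Theorem 5.3]{HML} states that the single-loop RBCD algorithm returns an $\epsilon$-stationary point in
\begin{equation}\label{eq:old}
O\big(L_1^2\cb^5\log(n)\,\wm^{-3}\epsilon^{-3}\big)
\end{equation}
iterations. Here $n$ is the support size, $\cb$ is the largest cost, $\wm$ is the smallest weight, and $L_1$ depends on the retraction. For the double-loop RGA-IBP algorithm, their bound is $O(L_1^2\cb^4k\log(n)^2\epsilon^{-4})$ \cite[Theorem 5.1]{HML}.

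The proof of \eqref{eq:old} in \cite{HML}, which is the only one we know, has many ingredients. It compares the iterates with an optimal primal-dual pair of the regularized problem, and for this it bounds the oscillation of the dual iterates \cite[Lemma 4]{Kroshnin}. It uses two refinements of the AM--GM inequality, one in each direction (\cite[Lemma 6]{Kroshnin} and \cite{Aldaz}), and the rounding lemma of \cite{AWR}. It also derives a Lipschitz bound for the gradient from the strong convexity of the negative entropy. Our proof of \eqref{eq:old} uses none of these results.

The main idea concerns the last iterate. It consists of $m$ transport plans whose column marginals $q^1,\dots,q^m$ nearly agree, and we work with their \emph{common part} $r=\min_l q^l$. Every mean of the $q^l$ lies above $r$. Hence the plans at which the gradient is tested, which are built from the geometric mean, share almost all of their mass with the returned plans, which are built from the arithmetic mean. The same vector $r$ gives an explicit competitor against which the dual variables cancel exactly, so their size does not matter.

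\textbf{Related work:} The iterative Bregman projection (IBP) algorithm is due to \cite{Benamou}, and its complexity was analyzed in \cite{Kroshnin}. For the projection robust distance between two measures \cite{Paty,NWR}, gradient ascent was analyzed in \cite{Lin} and block coordinate descent in \cite{HMLdist}. In that setting, \cite{JiangLiu} proved an $O(\epsilon^{-3})$ bound for a method with a flexible number of Sinkhorn steps per iteration. This is the closest precedent for our bound on RGA-IBP.

Several of our tools are borrowed. Writing the progress of a scaling step as a Kullback--Leibler divergence and then applying Pinsker's inequality is the method of \cite{AWR}; see \cite{ChizatV,Peyre} for versions that cover barycenters. The identity for the normalized geometric mean that we use in that step is familiar from logarithmic opinion pooling. Hoeffding's lemma \cite{Hoeffding} expresses the well-known $\ell_\infty$-smoothness of log-sum-exp \cite{Nesterov}. Bounding an $\ell_1$ distance through a common minorant is the classical coupling argument. For two fixed marginals, \cite{AWR,HMLdist} already compare the last iterate with an optimal plan whose marginals have been adjusted. What we add is the construction from the common part, which makes such a comparison work when one marginal is unknown and controls the gradient at the same time.

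\textbf{Contributions:} This paper does the following.

(i) We give a short and self-contained proof of the RBCD theorem, for the algorithm, step size and stopping rule of \cite{HML}. It yields the bound $O((L_1^2+\wm^{-3})\cb^3\log(n)\epsilon^{-3})$.

(ii) We deduce the RGA-IBP theorem from the same lemmas and an error estimate for the inner solver, without differentiating the regularized value function. The bound becomes $O(L_1^2\cb^3\log(n)\epsilon^{-3})$.

\section{Projection Robust Wasserstein Barycenter}

This section recalls the problem studied in \cite{HML}. We are given probability measures $\mu^l=\sum_{i=1}^n p^l_i\delta_{x^l_i}$ on $\br^d$ for $l\in[m]$, weights $\omega^l>0$ that sum to one, and the support $y_1,\dots,y_n$ of the barycenter. The algorithms use $\log p^l$, so all $p^l_i$ are taken to be positive. Let $\M=\{U\in\br^{d\times k}: U^\top U=I_k\}$ and
\[
M^l_{ij}(U)=\|U^\top(x^l_i-y_j)\|^2,\qquad \cb=\max_{l,i,j}\|x^l_i-y_j\|^2>0,\qquad \wm=\min_l\omega^l .
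\]
Thus $0\le M^l_{ij}(U)\le\cb$ for $U\in\M$.

Bold letters denote families $\ba=\{a^l\}_{l\in[m]}$ of vectors or matrices, and we write
\[
\langle\ba,\bb\rangle_\omega=\sum_l\omega^l\langle a^l,b^l\rangle,\qquad \|\ba\|_\omega=\sum_l\omega^l\|a^l\|_1 .
\]
A single vector is identified with the constant family. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, as are logarithms, exponentials, quotients, minima and inequalities.

Let $\Pi(\bp)$ be the set of families $\bpi$ of nonnegative $n\times n$ matrices such that $\pi^l\one=p^l$ and $(\pi^l)^\top\one$ does not depend on $l$. The fixed-support RPRWB problem is
\begin{equation}\label{eq:problem}
\max_{U\in\M}\ \min_{\bpi\in\Pi(\bp)}\ f(\bpi,U):=\langle\bM(U),\bpi\rangle_\omega .
\end{equation}
Put $V_{\bpi}=\sum_l\omega^l\sum_{i,j}\pi^l_{ij}(x^l_i-y_j)(x^l_i-y_j)^\top$. Then $\nabla_Uf(\bpi,U)=2V_{\bpi}U$. The Riemannian gradient $G(\bpi,U)$ is the orthogonal projection of this matrix onto the tangent space $\Tg_U\M$.

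\begin{definition}[{\cite[Definition 4.1]{HML}}]\label{def:stat}
A pair $(\hat\bpi,\hat U)\in\Pi(\bp)\times\M$ is an $\epsilon$-stationary point of \eqref{eq:problem} if
\[
\|G(\hat\bpi,\hat U)\|_F\le\epsilon\qquad\text{and}\qquad f(\hat\bpi,\hat U)-\min_{\bpi\in\Pi(\bp)}f(\bpi,\hat U)\le\epsilon .
\]
\end{definition}

\section{The RGA-IBP and RBCD Algorithms}

This section states the two algorithms of \cite{HML} in a common notation. Both use a retraction on $\M$ and constants $L_1,L_2>0$ such that, for all $U\in\M$ and $\xi\in\Tg_U\M$,
\begin{equation}\label{eq:retr}
\|\Retr_U(\xi)-U\|_F\le L_1\|\xi\|_F,\qquad \|\Retr_U(\xi)-U-\xi\|_F\le L_2\|\xi\|_F^2 ;
\end{equation}
see \cite{Boumal}. Throughout the paper,
\begin{equation}\label{eq:param}
\eta=\frac{\epsilon}{4\log(n)+2},\qquad K=4L_2\cb+L_1^2\Big(2\cb+\frac{4\cb^2}{\eta}\Big).
\end{equation}
In this notation, the step sizes of \cite{HML} are $\tau=1/(2K)$ for RGA-IBP and $\tau=\eta/K$ for RBCD.

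For families $\bu,\bv$ of vectors in $\br^n$, define $\bzeta(\bu,\bv,U)$, $\bpi(\bu,\bv,U)$ and the potential $g$ by
\[
\zeta^l_{ij}=\exp\big(u^l_i+v^l_j-M^l_{ij}(U)/\eta\big),\qquad \pi^l=\frac{\zeta^l}{\|\zeta^l\|_1},\qquad
g(\bu,\bv,U)=\sum_l\omega^l\log\|\zeta^l\|_1-\langle\bu,\bp\rangle_\omega .
\]
We call $\bv$ \emph{balanced} if $\sum_l\omega^lv^l=0$. This is the constraint of the dual problem in \cite{HML}. It says that $\langle\bv,w\rangle_\omega=0$ for every single vector $w$. To $\bzeta$ we attach its column sums, their arithmetic and geometric means, and their disagreement:
\[
q^l=(\zeta^l)^\top\one,\qquad \bar q=\sum_l\omega^lq^l,\qquad \gamma=\exp\Big(\sum_l\omega^l\log q^l\Big),\qquad \delta(\bzeta)=\|\bq-\bar q\|_\omega .
\]
The two scaling steps are
\[
\text{row step: }\ u^l\leftarrow u^l+\log\frac{p^l}{\zeta^l\one},\qquad\qquad
\text{column step: }\ v^l\leftarrow v^l+\log\frac{\gamma}{q^l}\qquad(l\in[m]).
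\]
After a row step, $\zeta^l$ has row sums $p^l$, and hence mass one. After a column step, every $\zeta^l$ has column sums $\gamma$. A balanced $\bv$ stays balanced.

The rounding procedure of \cite{AWR} is applied only to families $\bzeta$ with row sums $\bp$. For these it takes the form
\begin{equation}\label{eq:round}
\Round(\bzeta)^l=\zeta^l\,\Diag\Big(\frac{\min(q^l,\bar q)}{q^l}\Big)+\frac{a^l(b^l)^\top}{\|a^l\|_1}.
\end{equation}
Here $a^l,b^l\ge0$ are the amounts by which the row and column sums of the first term fall short of $p^l$ and $\bar q$, and the second term is omitted if $a^l=0$. Since $\|a^l\|_1=\|b^l\|_1$, the result has marginals $p^l$ and $\bar q$. Thus $\Round(\bzeta)\in\Pi(\bp)$.

\subsection{Gradient Ascent with an Inner IBP Loop}

Algorithm \ref{alg:RGA} repeats the scaling steps to high accuracy before each update of $U$.

\begin{algorithm}[H]
\caption{RGA-IBP \cite{HML}}\label{alg:RGA}
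\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $U_0\in\M$.
\FOR{$t=0,1,2,\dots$}
\STATE (IBP) Start from any $\bu$ and any balanced $\bv$. Repeat a column step followed by a row step until $\bar\bpi=\bzeta(\bu,\bv,U_t)$ satisfies $\delta(\bar\bpi)\le\eta\epsilon^2/(200\cb^3)$.
\STATE Set $\hat\bpi=\Round(\bar\bpi)$ and $\xi_t=G(\hat\bpi,U_t)$.
\STATE If $\|\xi_t\|_F\le\epsilon$, return $(\hat\bpi,U_t)$.
\STATE Set $U_{t+1}=\Retr_{U_t}(\xi_t/(2K))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Block Coordinate Descent}

Algorithm \ref{alg:RBCD} performs each scaling step once per update of $U$. The tolerance used in \cite{HML} is $\bar\delta=\wm^{3/2}\epsilon/(12\cb)$. Since $\mathrm{grad}_U\,g=-G(\bpi(\bu,\bv,U),U)/\eta$, the update of $U$ is a Riemannian gradient step on $g$ with step size $\eta/K$.

\begin{algorithm}[H]
\caption{RBCD \cite{HML}}\label{alg:RBCD}
\begin{algorithmic}[1]
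\STATE \textbf{Initialization:} $U_0\in\M$, any $\bu_0$, any balanced $\bv_0$, and a tolerance $\bar\delta>0$.
\FOR{$t=0,1,2,\dots$}
\STATE Obtain $\bu_{t+1}$ by a row step, and set $\bar\bpi_t=\bzeta(\bu_{t+1},\bv_t,U_t)$.
\STATE Obtain $\bv_{t+1}$ by a column step, and set $\tilde\bpi_t=\bpi(\bu_{t+1},\bv_{t+1},U_t)$ and $\xi_t=G(\tilde\bpi_t,U_t)$.
\STATE If $\delta(\bar\bpi_t)\le\bar\delta$ and $\|\xi_t\|_F\le\epsilon/3$, return $(\Round(\bar\bpi_t),U_t)$.
\STATE Set $U_{t+1}=\Retr_{U_t}(\xi_t/K)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We now state the complexity bounds, which are proved in the appendices. We write $T$ for the index $t$ at which an algorithm returns. The explicit inequalities hold for every $\epsilon>0$ and every initialization allowed above. In the $O(\cdot)$ forms we take $n\ge2$, $\epsilon\le\cb$, $L_2=O(L_1^2)$ and $g_0:=g(\bu_0,\bv_0,U_0)=O(\cb/\eta)$. The last condition holds for $\bu_0=\bv_0=0$, where $g_0\le2\log n$. In operation counts we follow \cite{HML} and absorb the cost of a retraction into $O(mn^2dk)$.

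We begin with RGA-IBP.

\begin{theorem}\label{thm:RGA}
Algorithm \ref{alg:RGA} returns an $\epsilon$-stationary point of \eqref{eq:problem}, and
\[
T\le\frac{8K\cb}{\epsilon^2}=O\big(L_1^2\cb^3\log(n)\,\epsilon^{-3}\big).
\]
\end{theorem}

\begin{corollary}\label{cor:RGA}
If each IBP loop starts from $\bu=\bv=0$, the number of arithmetic operations of Algorithm \ref{alg:RGA} is
$O\big(mn^2(dk+\cb^4\log(n)^2\epsilon^{-4})\,L_1^2\cb^3\log(n)\,\epsilon^{-3}\big)$.
\end{corollary}

The main theorem concerns RBCD.

\begin{theorem}\label{thm:RBCD}
Let $0<\bar\delta\le\wm\epsilon/(6\cb)$. Algorithm \ref{alg:RBCD} returns an $\epsilon$-stationary point of \eqref{eq:problem}, and
\begin{equation}\label{eq:T}
T\le\Big(g_0+\frac{\cb}{\eta}\Big)\max\Big\{\frac{8}{\bar\delta^2},\ \frac{18\eta K}{\epsilon^2}\Big\}.
\end{equation}
In particular, for the tolerance $\bar\delta=\wm^{3/2}\epsilon/(12\cb)$ of \cite{HML},
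\[
T=O\big((L_1^2+\wm^{-3})\,\cb^3\log(n)\,\epsilon^{-3}\big).
\]
\end{theorem}

\begin{corollary}\label{cor:RBCD}
With the tolerance of \cite{HML}, the number of arithmetic operations of Algorithm \ref{alg:RBCD} is $O\big(mn^2dk\,(L_1^2+\wm^{-3})\,\cb^3\log(n)\,\epsilon^{-3}\big)$. With $\bar\delta=\wm\epsilon/(6\cb)$, the term $\wm^{-3}$ improves to $\wm^{-2}$.
\end{corollary}

\begin{remark}
These theorems contain Theorems 5.1 and 5.3 of \cite{HML}, regardless of how the $O(\cdot)$ notation is read. In our notation, the explicit bounds behind those two theorems are
\[
\frac{200K\big(4\sqrt{k}\,\cb+k(2\cb+4\cb^2/\eta)\big)}{23\epsilon^2}
\qquad\text{and}\qquad
\Big(g_0+\frac{\cb}{\eta}\Big)\max\{11,2\eta K\}\max\Big\{\frac1{\bar\delta^2},\frac9{\epsilon^2}\Big\}.
\]
For all values of the parameters, the first is at least $8K\cb/\epsilon^2$ and the second is at least the right side of \eqref{eq:T}.
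\end{remark}

\section{Conclusion}

We have reduced the complexity analysis of RBCD for the RPRWB problem to one descent lemma and one lemma on the common part of the marginals. The descent lemma, applied at an exact solution of the inner problem, also gives the progress of RGA-IBP. As a result, both algorithms need $O(\epsilon^{-3})$ updates of the projection. We have not examined whether this exponent is sharp.

\appendix

\section{Preliminaries}

Let $a,b$ be probability vectors, let $h$ be a real vector, and write $\KL(a|b)=\langle a,\log(a/b)\rangle$. We use Pinsker's inequality \cite{CoverThomas} and Hoeffding's lemma \cite{Hoeffding} in the forms
\[
\KL(a|b)\ge\tfrac12\|a-b\|_1^2,\qquad\qquad \log\langle a,e^h\rangle\le\langle a,h\rangle+\tfrac12\|h\|_\infty^2 .
\]
The triangle inequality through $\sigma$ gives
\begin{equation}\label{eq:overlap}
\|a-b\|_1\le2(1-\|\sigma\|_1)\qquad\text{whenever } a,b\ge\sigma\ge0 .
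\end{equation}
Finally, $f$ and $G$ are linear in $\bpi$. For $U\in\M$ and any family $\bpi$ of real matrices, the definition of $\cb$ gives
\begin{equation}\label{eq:lin}
|f(\bpi,U)|\le\cb\|\bpi\|_\omega,\qquad \|G(\bpi,U)\|_F\le\|2V_{\bpi}U\|_F\le2\|V_{\bpi}\|_F\le2\cb\|\bpi\|_\omega .
\end{equation}

\section{Proof of Theorem \ref{thm:RBCD} and Corollary \ref{cor:RBCD}}

The first lemma bounds the number of iterations, and the second certifies the output.

\begin{lemma}[Decrease of $g$]\label{lem:descent}
Let $\bv$ be balanced and $U\in\M$.
\begin{enumerate}
\item[(a)] $g(\bu,\bv,U)\ge-\cb/\eta$.
\item[(b)] A row step does not increase $g$.
\item[(c)] If $\bzeta=\bzeta(\bu,\bv,U)$ has row sums $\bp$, a column step decreases $g$ by at least $\delta(\bzeta)^2/8$.
\item[(d)] For $\bpi=\bpi(\bu,\bv,U)$ and every $\xi\in\Tg_U\M$,
\[
\eta\,g(\bu,\bv,\Retr_U(\xi))\le\eta\,g(\bu,\bv,U)-\langle G(\bpi,U),\xi\rangle+\tfrac K2\|\xi\|_F^2 .
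\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For all $l$ and $i$ we have $\log\|\zeta^l\|_1\ge\log\zeta^l_{i1}\ge u^l_i+v^l_1-\cb/\eta$. Average with the weights $\omega^lp^l_i$.

(b) The decrease equals $\sum_l\omega^l\KL(p^l\,|\,\pi^l\one)\ge0$, where $\bpi=\bpi(\bu,\bv,U)$ is taken before the step.

(c) Let $s=\|\gamma\|_1$ and $\tilde q=\gamma/s$. The step changes the mass of each $\zeta^l$ from $1$ to $s$. By the inequalities of Pinsker and Jensen, the decrease is
\[
-\log s=\langle\tilde q,\log\tilde q-\log\gamma\rangle=\sum_l\omega^l\KL(\tilde q\,|\,q^l)\ge\tfrac12\|\bq-\tilde q\|_\omega^2 .
\]
Moreover, $\delta(\bzeta)\le\|\bq-\tilde q\|_\omega+\|\tilde q-\bar q\|_1\le2\|\bq-\tilde q\|_\omega$.

(d) Let $U'=\Retr_U(\xi)$ and $h^l=(M^l(U)-M^l(U'))/\eta$. With $z=x^l_i-y_j$, \eqref{eq:retr} gives
\[
\eta|h^l_{ij}|=\big|\langle(U-U')^\top z,(U+U')^\top z\rangle\big|\le2\cb L_1\|\xi\|_F .
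\]
Replacing $U$ by $U'$ multiplies $\zeta^l$ entrywise by $e^{h^l}$. By Hoeffding's lemma,
\[
\eta\,g(\bu,\bv,U')-\eta\,g(\bu,\bv,U)=\eta\sum_l\omega^l\log\langle\pi^l,e^{h^l}\rangle
\le f(\bpi,U)-f(\bpi,U')+\frac{2\cb^2L_1^2}{\eta}\|\xi\|_F^2 .
\]
The function $f(\bpi,\cdot)$ is convex on $\br^{d\times k}$, so \eqref{eq:retr} and \eqref{eq:lin} give
\[
f(\bpi,U')-f(\bpi,U)\ge\langle2V_{\bpi}U,U'-U\rangle\ge\langle G(\bpi,U),\xi\rangle-2\cb L_2\|\xi\|_F^2 .
\]
The claim follows because $2\cb L_2+2\cb^2L_1^2/\eta\le K/2$.
\end{proof}

\begin{lemma}[Common part]\label{lem:common}
Let $\bv$ be balanced, let $U\in\M$, and suppose that $\bar\bpi=\bzeta(\bu,\bv,U)$ has row sums $\bp$. Put $\delta=\delta(\bar\bpi)$, $\hat\bpi=\Round(\bar\bpi)$ and $\tilde\bpi=\bpi(\bu,\bv^+,U)$, where $\bv^+$ is the result of a column step. Then
\[
\|G(\hat\bpi,U)-G(\tilde\bpi,U)\|_F\le\frac{4\cb\delta}{\wm},\qquad
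f(\hat\bpi,U)-\min_{\bpi\in\Pi(\bp)}f(\bpi,U)\le\frac\epsilon2+\frac{3\cb\delta}{\wm}.
\]
\end{lemma}

\begin{proof}
We omit the argument $U$. Let $r=\min_lq^l$ and $\theta=1-\|r\|_1$. Then
\[
\theta=\sum_j\max_l(\bar q_j-q^l_j)\le\sum_l\|\bar q-q^l\|_1\le\delta/\wm .
\]

\emph{The gradient.} The matrix $\sigma^l=\bar\pi^l\Diag(r/q^l)$ has mass $1-\theta$, and it lies below each of $\bar\pi^l$, $\hat\pi^l$ and $\tilde\pi^l$. For the first two, this follows from $r\le\min(q^l,\bar q)$ and \eqref{eq:round}. For the third, we have $\tilde\pi^l=\bar\pi^l\Diag(\gamma/q^l)/\|\gamma\|_1$, where $\gamma\ge r$ and $\|\gamma\|_1\le\|\bar q\|_1=1$. By \eqref{eq:overlap},
\begin{equation}\label{eq:close}
\|\hat\bpi-\tilde\bpi\|_\omega\le2\theta,\qquad\|\hat\bpi-\bar\bpi\|_\omega\le2\theta .
\end{equation}
The first claim now follows from \eqref{eq:lin}.

\emph{The objective value.} Let $\bpi^\circ$ minimize $f$ over $\Pi(\bp)$, and let $q^\circ$ be its common column marginal. Since $q^l-r$ is nonnegative and has mass $\theta$, the family $\bpi'$ given by
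\[
(\pi')^l=(1-\theta)(\pi^\circ)^l+p^l(q^l-r)^\top
\]
is nonnegative and satisfies $f(\bpi')\le f(\bpi^\circ)+\cb\theta$. The matrix $(\pi')^l-\bar\pi^l$ has zero row sums. Its column sums are $(1-\theta)q^\circ-r$, which does not depend on $l$. Therefore, when we substitute $M^l_{ij}=\eta(u^l_i+v^l_j-\log\bar\pi^l_{ij})$ into $f(\bar\bpi)-f(\bpi')$, the terms in $\bu$ and $\bv$ vanish, and
\[
f(\bar\bpi)-f(\bpi')=\eta\langle\log\bar\bpi,\bpi'-\bar\bpi\rangle_\omega\le-\eta\langle\log\bar\bpi,\bar\bpi\rangle_\omega\le2\eta\log n\le\epsilon/2 .
\]
Here we used $\log\bar\pi^l\le0$ and the bound $\log(n^2)$ on the entropy of $\bar\pi^l$. By \eqref{eq:lin} and \eqref{eq:close}, we conclude that
$f(\hat\bpi)\le f(\bar\bpi)+2\cb\theta\le f(\bpi^\circ)+\epsilon/2+3\cb\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:RBCD}]
Consider an iteration in which the stopping test fails. By Lemma \ref{lem:descent}(b)--(d) with $\xi=\xi_t/K$, it decreases $g$ by at least
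\[
\frac{\delta(\bar\bpi_t)^2}{8}+\frac{\|\xi_t\|_F^2}{2\eta K}\ge\min\Big\{\frac{\bar\delta^2}{8},\ \frac{\epsilon^2}{18\eta K}\Big\}.
\]
The total decrease is at most $g_0+\cb/\eta$ by Lemma \ref{lem:descent}(a), which proves \eqref{eq:T}. When the test succeeds, we have $\cb\,\delta(\bar\bpi_T)/\wm\le\epsilon/6$. Lemma \ref{lem:common} then bounds the two quantities in Definition \ref{def:stat} by $\epsilon/3+4\epsilon/6=\epsilon$ and $\epsilon/2+3\epsilon/6=\epsilon$. The $O(\cdot)$ form follows from $\cb/\eta=O(\cb\log(n)/\epsilon)$ and $\eta K=O(L_1^2\cb^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:RBCD}]
Computing $\bM(U)$ and $V_{\bpi}U$ term by term takes $O(mn^2dk)$ operations. The same holds for $G(\bpi,U)=2(I-UU^\top)V_{\bpi}U$. Scaling and rounding take $O(mn^2)$ operations. Multiply by $T+1$ and use \eqref{eq:T}.
\end{proof}

\section{Proof of Theorem \ref{thm:RGA} and Corollary \ref{cor:RGA}}

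We apply Lemma \ref{lem:descent}(d) at an exact solution of the regularized inner problem. Let $\phi(U)$ be the infimum of $g(\bu,\bv,U)$ over all $\bu$ and all balanced $\bv$. The next lemma is the standard duality for entropic barycenters, and we include its proof.

\begin{lemma}\label{lem:exact}
For each $U\in\M$ there are $\bu^*$ and a balanced $\bv^*$ such that $\bpi^*:=\bzeta(\bu^*,\bv^*,U)$ lies in $\Pi(\bp)$. They satisfy $g(\bu^*,\bv^*,U)=\phi(U)$.
\end{lemma}

\begin{proof}
Let $\bpi^*$ minimize $\langle\bM(U)+\eta\log\bpi,\bpi\rangle_\omega$ over the compact convex set $\Pi(\bp)$. Its entries are positive, because $\Pi(\bp)$ contains the positive family $\{p^l\one^\top/n\}$ and $x\log x$ has slope $-\infty$ at $0$. Write the constraints as $\pi^l\one=p^l$ and $(\pi^l)^\top\one=q$, with $q$ free. The Lagrange condition in $\bpi$ gives $\bpi^*=\bzeta(\bu^*,\bv^*,U)$, where $\eta\omega^l(v^*)^l$ is the multiplier of the $l$-th column constraint. The condition in $q$ says that $\bv^*$ is balanced. For any $\bu$ and any balanced $\bv$, expanding the logarithms gives
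\[
0\le\sum_l\omega^l\KL\big((\pi^*)^l\,\big|\,\pi^l(\bu,\bv,U)\big)=g(\bu,\bv,U)-g(\bu^*,\bv^*,U).\qedhere
\]
\end{proof}

The next lemma bounds the error of the inner loop. Its proof uses the oscillation argument of \cite[Lemma 4]{Kroshnin}, which we reproduce in \eqref{eq:osc}.

\begin{lemma}\label{lem:ibp}
Each IBP loop in Algorithm \ref{alg:RGA} terminates. If $\epsilon\le2\cb$, then $\|\hat\bpi-\bpi^*\|_\omega\le\epsilon/(8\cb)$, where $\bpi^*$ is given by Lemma \ref{lem:exact} at $U=U_t$.
\end{lemma}

\begin{proof}
Termination follows from Lemma \ref{lem:descent}(a)--(c). Let $\bar\bpi=\bzeta(\bu,\bv,U)$ be the last iterate, with column sums $\bq$, and let $\delta=\delta(\bar\bpi)$. Since $\bv$ comes from a column step, there is a $\bu'$ for which all $\zeta^l(\bu',\bv,U)$ have the same column sums $w$. As $0\le M^l_{ij}(U)\le\cb$, this gives
\begin{equation}\label{eq:osc}
v^l_j=\log w_j-\log\sum_ie^{(u')^l_i}+b^l_j\qquad\text{with}\quad 0\le b^l_j\le\cb/\eta .
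\end{equation}
The first term does not depend on $l$, and the second does not depend on $j$. Both are therefore orthogonal to $\bq-\bar q$ in $\langle\cdot,\cdot\rangle_\omega$. The family $\bv^*$ has a representation of the same form, with a remainder $\bb^*$, because $\bpi^*$ has a common column marginal $q^*$. Pinsker's inequality in both directions and Jensen's inequality give
\begin{align*}
\|\bar\bpi-\bpi^*\|_\omega^2&\le\langle\log\bar\bpi-\log\bpi^*,\bar\bpi-\bpi^*\rangle_\omega=\langle\bv-\bv^*,\bq-q^*\rangle_\omega\\
&=\langle\bv-\bv^*,\bq-\bar q\rangle_\omega=\langle\bb-\bb^*,\bq-\bar q\rangle_\omega\le\frac{\cb\delta}{\eta}\le\frac{\epsilon^2}{200\cb^2}.
\end{align*}
The first equality holds because the row sums agree, and the second because $\bv-\bv^*$ is balanced.

Both $\bar\pi^l$ and $\hat\pi^l$ lie above the first term of \eqref{eq:round}, whose mass is $1-\frac12\|q^l-\bar q\|_1$. Hence \eqref{eq:overlap} gives $\|\hat\bpi-\bar\bpi\|_\omega\le\delta$. Since $\eta\le\epsilon/2\le\cb$, we have $\delta\le\epsilon/(100\cb)$. The claim follows from $200^{-1/2}+1/100<1/8$.
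\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:RGA}]
If $\epsilon>2\cb$, then \eqref{eq:lin} shows that every feasible pair is $\epsilon$-stationary and that $T=0$. So assume $\epsilon\le2\cb$. At iteration $t$, take $\bu^*,\bv^*,\bpi^*$ from Lemma \ref{lem:exact} with $U=U_t$.

By Lemma \ref{lem:ibp} and \eqref{eq:lin}, $\|\xi_t-G(\bpi^*,U_t)\|_F\le\epsilon/4$. If the stopping test fails, then $\|\xi_t\|_F>\epsilon$, and so $\langle G(\bpi^*,U_t),\xi_t\rangle\ge\frac34\|\xi_t\|_F^2$. Lemma \ref{lem:descent}(d) with $\xi=\xi_t/(2K)$ yields
\[
\eta\,\phi(U_{t+1})\le\eta\,g(\bu^*,\bv^*,U_{t+1})\le\eta\,\phi(U_t)-\frac{3\|\xi_t\|_F^2}{8K}+\frac{\|\xi_t\|_F^2}{8K}\le\eta\,\phi(U_t)-\frac{\epsilon^2}{4K}.
\]
For every $U\in\M$ we have $-\cb\le\eta\,\phi(U)\le\eta\,g(0,0,U)\le2\eta\log n\le\cb$. Therefore $T\le8K\cb/\epsilon^2$.

At termination, the gradient condition in Definition \ref{def:stat} is the stopping test itself. Lemma \ref{lem:common} applies to $\bpi^*$, for which $\delta=0$ and $\Round(\bpi^*)=\bpi^*$. Together with Lemma \ref{lem:ibp} and \eqref{eq:lin}, it gives
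\[
f(\hat\bpi,U_T)\le f(\bpi^*,U_T)+\frac\epsilon8\le\min_{\bpi\in\Pi(\bp)}f(\bpi,U_T)+\frac{5\epsilon}{8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:RGA}]
For this operation count only, we quote \cite[Theorem 1]{Kroshnin}. It states that, for costs in $[0,\cb]$, IBP started from zero reaches $\delta\le\epsilon'$ within $4+88\cb/(\eta\epsilon')$ scaling steps. For $\epsilon'=\eta\epsilon^2/(200\cb^3)$, this is $O(\cb^4\log(n)^2\epsilon^{-4})$ steps of cost $O(mn^2)$ each. The rest of an iteration costs $O(mn^2dk)$, and Theorem \ref{thm:RGA} bounds the number of iterations.
\end{proof}

\end{document}
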